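# Robust Convergence at the Dead-Zone Accuracy under Unknown Slowdowns Requires a Polyhedral Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agents in $\mathbb{R}^d$ that do not communicate, measure the relative positions of their neighbors with errors of norm at most 1, and are subject to unknown slowdowns and integrable disturbances. On the line, the dead-zone law analyzed by Hendrickx and Gerencsér makes the positions converge, and leaves each agent that remains active within distance 2 of the mean of its neighbors. We determine when a deterministic law, with arbitrary memory, can give these two guarantees with 2 replaced by $\rho$. On every connected graph with at least two agents, this is possible exactly when $\rho>2$, or when $\rho=2$ and the unit ball of the norm is a polytope. The constant 2 is thus optimal, and cannot be attained for Euclidean errors when $d\ge2$. For two identical agents with such errors, the least possible amplification of disturbances at accuracy $2+\epsilon$ is of order $\epsilon^{-1/2}$.

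## 1 Introduction

We consider $n\ge2$ agents with positions $y_i(t)\in\mathbb{R}^d$, placed on the nodes of a connected undirected graph $G$ and moving according to

$$\dot y_i(t)=h_i(t)u_i(t)+w_i(t). \qquad (1)$$

Here $u_i$ is the control input, $h_i(t)\in[0,1]$ accounts for slowdowns and interruptions, and $w_i$ is an integrable disturbance. The agents observe neither $h_i$ nor $w_i$, and exchange no messages. Agent $i$ only receives, for each neighbor $j\sim i$, the measurement

$$\hat\Delta_{ij}(t)=y_j(t)-y_i(t)+p_{ij}(t),\qquad \|p_{ij}(t)\|\le1, \qquad (2)$$

where $\|\cdot\|$ is a given norm with unit ball $P$. We reserve $|\cdot|$ for the Euclidean norm. The agents should come to rest, each close to the mean of its neighbors. That is, they want to make

$$g_i(x):=\frac1{n_i}\sum_{j\sim i}(x_j-x_i)$$

small at the limiting configuration $x$, where $n_i$ is the degree of $i$.

For $d=1$ and $w=0$, this is the quadratic case of the system studied by Hendrickx and Gerencsér [1, Section 4], following [2,3,4]. In their law, an agent stays still unless its measurements determine the sign of $g_i$. The disagreement energy then decreases along every coordinate, from which they deduce that $y$ converges to some $y^*$ whatever the slowdowns [1, Corollary 6]. They also show that $|g_i(y^*)|\le2$ if the agents remain active [1, Proposition 7]. Their proof of this bound for agent $i$ uses only the activity of that agent.

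We ask how far this pair of guarantees can be improved. Can a more elaborate law lower the constant 2? And can the constant be kept for vehicles in the plane, whose errors are bounded in Euclidean norm? The second question is a concrete instance of the dependence on coordinates discussed in [1, Section 6]. We show that both answers are negative for every deterministic law that tolerates integrable disturbances. More precisely, the constant 2 can be attained if and only if $P$ is a polytope.

Inconsistent measurements are known to keep formations in motion under specific gradient and consensus laws [5,6,7]. Such results leave open the possibility of a better law. Impossibility results for broad classes of laws exist for other objectives, such as string stability in long platoons [8] or preservation of connectivity by asynchronous robots with limited visibility [9]. Our obstruction already appears for two agents that always see each other. The closest geometric analogue that we know concerns products of projections. They have finite length for finitely many subspaces of $\mathbb{R}^d$ [10] and for polyhedral cones, but can fail to have it for a non-polyhedral cone [11]. These results again concern one fixed algorithm. To our knowledge, the necessity of a polyhedral error bound for all control laws is new.

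Section 2 states the main results. In Section 3 we show that the impossibility result is tight, by giving a law for all remaining cases. Section 4 treats Euclidean errors quantitatively. The main proof is in Section 5, and Section 6 lists open questions.

## 2 Main results

A *protocol* gives each agent $i$ a map from its measurement signals $(\hat\Delta_{ij})_{j\sim i}$, measurable and locally bounded on $\mathbb{R}^+$, to a locally integrable input $u_i$. The only requirement is causality: $u_i$ on $[0,T)$ depends only on these signals on $[0,T)$. The maps may be discontinuous, use the time and the whole past, differ between agents, and depend on $G$ and $P$.

A *run* consists of a locally absolutely continuous $y$ and measurable $h,w,p$ that satisfy (1) almost everywhere and (2), with $u$ given by the protocol, and whose *cost*

$$W:=\sum_i\int\|w_i(t)\|\,dt$$

is finite. A *finite run* is defined in the same way on a bounded interval. A protocol is *convergent* if $y$ converges in every run. It has *accuracy $\rho$* if $\|g_i(y^*)\|\le\rho$ whenever a run converges to $y^*$ and $h_i(t)=1$ for all large $t$.

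**Theorem 1** *Consider a protocol with accuracy $\rho$. Suppose that $\rho<2$, or that $\rho=2$ and $P$ is not a polytope. Then for every $\beta>0$ there is a run with $y(0)=0$ and $W\le\beta$ that does not converge.*

The converse holds in a strong form.

**Theorem 2** *Suppose that $\rho>2$, or that $\rho=2$ and $P$ is a polytope. Then there are a memoryless protocol and a constant $K$ such that every run satisfies*

$$\sum_i\int_0^\infty\|\dot y_i\|\,dt\le K\Big(\max_{i,j}\|y_i(0)-y_j(0)\|+W\Big), \qquad (3)$$

*and its limit satisfies $\|g_i(y^*)\|\le\rho$ for every $i$ with $\int_0^\infty h_i\,dt=\infty$.*

The two theorems give the following characterization.

**Corollary 3** *A convergent protocol with accuracy $\rho$ exists if and only if $\rho>2$, or $\rho=2$ and $P$ is a polytope. In particular, for the $\ell_p$ norm and $d\ge2$, one with accuracy 2 exists if and only if $p\in\{1,\infty\}$.*

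**Remark 1** *Two features of the definitions are used in Theorem 1. Accuracy is required of an active agent even if the others are blocked, so a protocol cannot appoint a leader that never moves. It is also required for every finite value of $W$, so an agent cannot switch itself off for good. The non-convergent run itself needs only an arbitrarily small disturbance.*

All our lower bounds rest on the next lemma. It says that an agent keeps issuing commands as long as its measurements are compatible with an inaccurate configuration.

**Lemma 4** *Consider a protocol with accuracy $\rho$, a finite run ending at time $T$, and an agent $i$. Let $m_j$, $j\sim i$, be vectors with $\|m_j-(y_j(T)-y_i(T))\|\le1$, whose mean $\bar m$ satisfies $\|\bar m\|>\rho-1$. Let $u$ be the input of agent $i$ when its measurements are frozen at the values $m_j$ from time $T$ on. Then there is a vector $a$ with $\|a\|=1$ such that, for every $\eta>0$,*

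$$\int_{E_\eta}\|u\|\,dt=\infty,\qquad E_\eta:=\big\{t\ge T:\ \big\|u(t)-\|u(t)\|a\big\|\le\eta\|u(t)\|\big\}.$$

**PROOF.** Suppose first that $u$ is integrable. Take a unit vector $e$ with $\|\bar m+e\|=\|\bar m\|+1>\rho$. Continue the run with $h_i=1$ and $w_i=-u$, so that agent $i$ stays still. Block the other agents and give them exact measurements. During $[T,T+1]$, use the disturbances to move each neighbor $j$ along a segment to $y_i(T)+m_j+e$, and then leave it there. The frozen measurements satisfy (2) by convexity of $P$. This run has finite cost and converges to a point where $g_i=\bar m+e$, which contradicts the accuracy.

Hence $\int_T^\infty\|u\|=\infty$. If no suitable $a$ existed, each point of the unit sphere would have a neighborhood such that the times at which $u/\|u\|$ lies in it contribute a finite amount to this integral. Finitely many of these neighborhoods cover the sphere, a contradiction. □

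The direction $a$ can be chosen as a function of the measurement signals of agent $i$ alone. We use it as follows. At any time while the measurements are frozen, and for any $s\ge0$, let $h_i$ be the indicator of $E_\eta$ and let $w_i=h_i(\|u\|a-u)$, until $\int h_i\|u\|$ reaches $s$. In finite time, agent $i$ then travels along a segment by exactly $sa$, at cost at most $\eta s$. We call this a *push of length $s$*.

The other agents stay still during a push. Its cost is as small as we wish, and it is legitimate as long as (2) holds along the segment. By causality, changing the measurements afterwards does not affect it.

## 3 Tightness

We now prove Theorem 2. We need a continuous-time version, with an input, of the finite-length theorem of Güntürk and Thao [10]. We include a proof, which separates large and small gradient entries in the spirit of [1,2].

**Lemma 5** *For any nonzero vectors $b_1,\dots,b_r$ in a Euclidean space, there is a constant $C$ with the following property. If*

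$$\dot z=-\sum_kc_k(t)(b_k^Tz)\,b_k+\xi(t)$$

*on $[t_0,t_1]$, with bounded measurable $c_k\ge0$ and integrable $\xi$, then*

$$\ell(t_1):=\int_{t_0}^{t_1}\sum_kc_k|b_k^Tz|\,dt\le C\Big(\max_k|b_k^Tz(t_0)|+\int_{t_0}^{t_1}|\xi|\,dt\Big).$$

**PROOF.** We use induction on $r$, the empty family being trivial. We may normalize the $b_k$ and project on their span, where $\max_k|b_k^Tz|$ is a norm equivalent to $|z|$. For fixed $c_k$ the equation is linear. By variation of constants and Fubini's theorem, it therefore suffices to treat $\xi=0$.

Let $C'\ge1$ be a valid constant for all proper subfamilies, and let $\gamma=1/(4C')$. Put $M=\max_k|b_k^Tz(t_0)|$, which we may assume positive. One of the $r$ intervals $[\gamma^{l+1}M,\gamma^lM)$, $0\le l<r$, contains none of the values $|b_k^Tz(t_0)|$. Write it as $[\gamma\tau,\tau)$. Call $k$ large if its value is at least $\tau$, and small otherwise. The small indices form a proper subfamily.

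Consider the phase that ends when $\ell$ reaches $\tau/2$, or at $t_1$ if it never does. Since $|\dot z|\le\dot\ell$, every large index satisfies $|b_k^Tz|\ge\tau/2$ throughout the phase. Suppose that $\ell$ reaches $\tau/2$, and let $\ell_1$ be the contribution of the large indices. Treating their terms as an input, the induction hypothesis gives

$$\tau/2-\ell_1\le C'(\gamma\tau+\ell_1),$$

so $\ell_1\ge\tau/(8C')$. Since $\frac{d}{dt}|z|^2=-2\sum_kc_k(b_k^Tz)^2$, the quantity $|z|^2$ drops by at least $\tau\ell_1$. This is at least a fixed fraction of $|z(t_0)|^2$.

We repeat the argument from the end of the phase. The values of $|z|$ at the starts of the phases decrease geometrically, and each phase adds at most half of this value to $\ell$. If infinitely many phases occur, then $z$ reaches $0$ and stays there. Summing over the phases proves the claim. □

**PROOF of Theorem 2.** Choose a finite set $N$ of nonzero vectors such that

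$$\frac{\|x\|}{\rho-1}\le\max_{\nu\in N}\nu^Tx\le\|x\|\qquad\forall x\in\mathbb{R}^d. \qquad (4)$$

If $P$ is a polytope, take its suitably scaled facet normals. If $\rho>2$, take a sufficiently fine net of the dual unit sphere. Let $\bar m_i$ be the mean of the measurements of agent $i$, and set

$$u_i=\sum_{\nu\in N}\max(\nu^T\bar m_i-1,0)\,\nu. \qquad (5)$$

For $P=[-1,1]$ this is the law of [1], up to the factor $n_i$.

By (2) and (4) we have $\nu^T\bar m_i-1\le\nu^Tg_i(y)$. Hence

$$h_i\max(\nu^T\bar m_i-1,0)=c_{i\nu}(t)\,\nu^Tg_i(y)\qquad\text{with } c_{i\nu}(t)\in[0,1].$$

Let $A=L\otimes I_d$, where $L$ is the Laplacian of $G$. Put $z=A^{1/2}y$ and $b_{i\nu}=A^{1/2}(\mathbf e_i\otimes\nu)$, where $\mathbf e_i$ is the $i$th basis vector of $\mathbb{R}^n$. Then $b_{i\nu}\ne0$, $b_{i\nu}^Tz=-n_i\nu^Tg_i(y)$, and

$$\dot z=-\sum_{i,\nu}\frac{c_{i\nu}}{n_i}(b_{i\nu}^Tz)\,b_{i\nu}+A^{1/2}w.$$

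Lemma 5 therefore bounds

$$\sum_{i,\nu}\int_0^\infty h_i\max(\nu^T\bar m_i-1,0)\,dt \qquad (6)$$

by a constant times $\max_{i,j}\|y_i(0)-y_j(0)\|+W$. This proves (3), and $y$ converges.

Suppose that $\|g_i(y^*)\|>\rho$. Then $\|\bar m_i(t)\|\ge(\rho-1)(1+c)$ for some $c>0$ and all large $t$. By (4), $\max_\nu\nu^T\bar m_i-1\ge c$ at these times, so the finiteness of (6) forces $\int h_i<\infty$. □

## 4 Example of application

In this section there are two agents, $d\ge2$, and the norm is Euclidean.

### 4.1 The Euclidean dead-zone law

The rotation-invariant counterpart of (5), with a margin $\epsilon\ge0$, is

$$u_i=\max\big(|\hat\Delta_{ij}|-1-\epsilon,\,0\big)\frac{\hat\Delta_{ij}}{|\hat\Delta_{ij}|}, \qquad (7)$$

with $u_i=0$ when $\hat\Delta_{ij}=0$. Under this law, an agent moves only when it is certain to approach the other. For $\epsilon=0$ it nevertheless fails, even without slowdowns or disturbances.

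**Example 1** *Take $d=2$, $\epsilon=0$, $h=1$, $w=0$, and the constant errors $p_{12}=p_{21}=(1,0)$. Let $y_1=(X,\zeta/2)$ and $y_2=(X,-\zeta/2)$, with $\zeta(0)>0$.*

The measurements are $(1,\mp\zeta)$, so the dynamics reduce to

$$\dot X=\phi,\qquad \dot\zeta=-2\phi\zeta,\qquad \phi=1-(1+\zeta^2)^{-1/2}.$$

Thus $\zeta$ decreases to $0$, and $X-X(0)=\frac12\log(\zeta(0)/\zeta)$. Moreover $\frac{d}{dt}\zeta^{-2}=4\phi/\zeta^2\to2$, so $X(t)\sim\frac14\log t$. A constant sensor bias sends both agents to infinity.

### 4.2 The price of approaching the threshold

A positive margin restores convergence, but the agents become very sensitive to disturbances. Define the *gain* of a protocol as the least $K\in[0,\infty]$ such that

$$|y_i(t)-y_i(0)|\le K\big(|y_1(0)-y_2(0)|+W\big)$$

for all runs, agents and times.

**Proposition 6** *Let $n=2$, $d\ge2$, $0<\epsilon\le1/4$, and let the norm be Euclidean. The law (7) is convergent, has accuracy $2+\epsilon$, and has gain at most $1+\sqrt{2/\epsilon}$. Every protocol with accuracy $2+\epsilon$ in which both agents use the same map has gain at least $c_d/\sqrt\epsilon$, where $c_d>0$ depends only on $d$.*

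**PROOF.** Let $z=y_j-y_i$ and $m=\hat\Delta_{ij}$, and suppose that $|m|>1+\epsilon$. From $|m-z|\le1$ we get $z\ne0$ and

$$m^Tz\ge\tfrac12\big(|m|^2-1+|z|^2\big)\ge|z|\sqrt{|m|^2-1}\ge|z||m|\sqrt{\epsilon/2}.$$

Under (7) we thus have, almost everywhere,

$$\tfrac{d}{dt}|y_1-y_2|\le-\sqrt{\epsilon/2}\,\sum_i|h_iu_i|+\sum_i|w_i|.$$

Integration gives convergence and the bound on the gain. If the limiting distance exceeds $2+\epsilon$, then $|u_i|$ is eventually bounded away from $0$, so $h_i$ is integrable. This gives the accuracy.

For the lower bound, let $Q$ be a largest set of unit vectors at mutual distances at least $4\sqrt\epsilon$. It has at least two elements, and at least $c\,\epsilon^{-(d-1)/2}$ for some $c>0$ depending on $d$. For $q\in Q$, Lemma 4 with $T=0$ gives a direction $a(q)$ for the constant measurement $(1+2\epsilon)q$. We can take the same direction for both agents. A volume bound on the sphere yields distinct $q,q'\in Q$ with $|a(q)-a(q')|\le C_d\sqrt\epsilon$.

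Freeze the measurements of agents 1 and 2 at $m=(1+2\epsilon)q$ and $m'=(1+2\epsilon)q'$, and start from $y_2-y_1=(m-m')/2$. Both errors equal $(m+m')/2$, whose squared norm is at most $(1+2\epsilon)^2(1-4\epsilon)<1$. We can therefore push each agent by a small fixed length $s$, and then restore $y_2-y_1$ using $w_2$. This translates the pair by $s\,a(q)$ at cost at most $2C_d\sqrt\epsilon\,s$. Repeating it arbitrarily often shows that the gain is at least $1/(2C_d\sqrt\epsilon)$. □

## 5 Proof of Theorem 1

### 5.1 Introduction and proof structure

Fix a protocol with accuracy $\rho\le2$ and a number $\beta>0$. We assume, for a contradiction, that every run with $y(0)=0$ and $W\le\beta$ converges. A finite run is called *cheap* if $y(0)=0$ and $W<\beta$. The agents are *gathered* if they are all at the same point. Unit vectors are now taken with respect to $\|\cdot\|$. Whenever we concatenate infinitely many pieces, we insert idle periods with $h=w=0$, so that the total duration is infinite.

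The idea is the following. A ball that is not a polytope has infinitely many normals, so the agents must react in almost the same way to several distinct ones. By distributing these normals suitably among the agents, we obtain a displacement much larger than its cost. We then gather the agents again at almost no cost.

Repeating this cycle gives a run of infinite length. That run could still converge, since the displacements are small and the protocol chooses their directions. We therefore build each cycle so that it can also be executed at a much smaller scale with exactly the same measurements. Shrinking the cycles that point the wrong way then gives an unbounded run. Comparing executions that agents cannot tell apart is a standard method in distributed computing, see e.g. [12].

For $\lambda\in(0,1]$, we say that a piece of a run is *$\lambda$-scalable* if, throughout that piece,

$$\|\hat\Delta_{ij}-\theta(y_j-y_i)\|\le1\qquad\text{for all } i\sim j\text{ and }\theta\in\{\lambda,1\}. \qquad (8)$$

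The case $\theta=1$ is just (2). Zero measurements satisfy (8) whenever all distances between agents are at most 1.

### 5.2 Confining and gathering the agents

**Claim 1:** We have $\rho=2$. Moreover, there is a cheap run $\mathcal R$ such that every cheap extension of $\mathcal R$ ends with $\|y_i-y_j\|\le1/4$ for all $i,j$.

**PROOF.** Let $c\in(0,1/3)$. Suppose that every cheap run had a cheap extension that displaces some agent by more than $c$. Iterating would give a non-convergent run of cost at most $\beta$. Hence there is a cheap run $\mathcal R$ such that all its cheap extensions keep every agent within $c$ of its position at the end of $\mathcal R$.

Let $x$ be the final configuration of such an extension, and fix $i$. Choose a unit vector $e$ with $g_i(x)=\|g_i(x)\|e$, and set $m_j=x_j-x_i+(1-3c)e$. The mean of the $m_j$ has norm $\|g_i(x)\|+1-3c$.

Suppose that this exceeds $\rho-1$. We can then freeze the measurements of agent $i$ at the $m_j$, give the others exact measurements, and push agent $i$ by $3c$. Condition (2) is respected, and the run can be kept cheap. This contradicts the choice of $\mathcal R$. Therefore

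$$\|g_i(x)\|\le\rho-2+3c\qquad\forall i.$$

Since $c$ is arbitrary, $\rho=2$. As $G$ is connected, the seminorms $\max_i\|g_i(x)\|$ and $\max_{i,j}\|x_i-x_j\|$ have the same kernel, and are thus equivalent. A small enough $c$ gives the second statement. □

This proves Theorem 1 for $\rho<2$. From now on $\rho=2$ and $P$ is not a polytope.

**Claim 2:** Let $\lambda\in(0,1]$, $\eta>0$, and let $k$ be an agent. Every cheap extension of $\mathcal R$ can be continued by a $\lambda$-scalable piece of cost at most $\eta$ that gathers the agents without moving agent $k$.

**PROOF.** We may assume that $\eta$ is smaller than $1/4$ and than the unused part of $\beta$. For a configuration $x$, put $R_i=\|x_i-x_k\|$. Define

$$\psi(r)=\min(r,\lambda r),\qquad \Psi_i(R)=\frac1{n_i}\sum_{j\sim i}\psi(R_i-R_j).$$

Consider the compact set of $R\in[0,1/4]^n$ with $R_k=0$ and $\sum_iR_i\ge\eta/2$. For each such $R$, connectivity provides an agent $i$ with maximal $R_i$ that has a neighbor with a smaller value, and then $\Psi_i(R)>0$. Hence $\max_i\Psi_i\ge2\sigma$ on this set, for some $\sigma\in(0,1/4]$.

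Suppose that the current configuration satisfies $\sum_iR_i\ge\eta/2$. By Claim 1, its vector $R$ belongs to the above set. Choose $i$ with $\Psi_i(R)\ge2\sigma$. Then $R_i>0$, so $i\ne k$. Set

$$q=\frac{x_k-x_i}{R_i},\qquad \mu_j=1-\sigma+\psi(R_i-R_j),\qquad m_j=\mu_jq .$$

The mean of the $m_j$ has norm at least $1+\sigma$. Since $\mu_j\ge1/2\ge R_i$, we have for $\theta\in\{\lambda,1\}$

$$\begin{aligned}\|m_j-\theta(x_j-x_i)\|&=\|(\mu_j-\theta R_i)q-\theta(x_j-x_k)\|\\&\le\mu_j-\theta(R_i-R_j)\le1-\sigma .\end{aligned}$$

We can thus freeze the measurements of agent $i$ at the $m_j$, give the others zero measurements, and push agent $i$ by $\sigma$ while respecting (8).

We repeat this step as long as $\sum_iR_i\ge\eta/2$, spending at most $2^{-l-1}\eta$ on the $l$th push. Infinitely many pushes of length $\sigma$ would give a non-convergent run of cost at most $\beta$, so the process stops. We then bring all agents straight to $x_k$ using the disturbances, with zero measurements and $h=0$. This costs less than $\eta/2$. □

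### 5.3 Large displacements at small cost

The next claim is the only place where the shape of $P$ is used.

**Claim 3:** There are unit vectors $e,q^1,q^2,\dots$ and linear forms $f^1,f^2,\dots$ converging to a form $f$, such that $f^l(e)=1$ for all $l$ and

(i) $f^l(q^l-q^k)>0$ whenever $k\ne l$;

(ii) if $f^l(z)>0$, then $\|q^l-sz\|<1$ for all sufficiently small $s>0$.

**PROOF.** The norm is convex, hence differentiable on a dense set. At a point $x$ of that set, its differential is the only linear form $\varphi$ with $\varphi\le\|\cdot\|$ and $\varphi(x)=\|x\|$. If only finitely many differentials occurred, the norm would equal their maximum on a dense set, hence everywhere, and $P$ would be a polytope.

By homogeneity, there are therefore unit vectors $q^l$ at which the norm has pairwise distinct differentials $\varphi^l$. Passing to a subsequence, these converge to a form $f$ of dual norm 1. Take a unit vector $e$ with $f(e)=1$, discard the finitely many $l$ with $\varphi^l(e)\le0$, and set $f^l=\varphi^l/\varphi^l(e)$.

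Property (ii) follows from differentiability at $q^l$. For (i), note that $\varphi^l(q^k)\le1$, and that equality would force $\varphi^l=\varphi^k$ by the uniqueness above. □

**Claim 4:** For every $\delta\in(0,\frac1{6n})$ there is an $s\in(0,1/8]$ with the following property. For every $\lambda\in(0,1]$, every finite run that ends with gathered agents can be continued by a $\lambda$-scalable piece of cost at most $4n^2\delta s$ that displaces some agent by a distance in $[s/2,2s]$.

It is important that $s$ depends neither on $\lambda$ nor on the past.

**PROOF.** Let $B$ be a finite $\delta$-net of the unit sphere, consisting of unit vectors. Let $Q$ consist of $n(\#B)^n$ of the points $q^l$, all with $f^l-f$ of dual norm at most $\delta$. A *pattern* is a tuple $(b_1,\dots,b_n)\in B^n$ together with an $n$-element subset of $Q$. We first prepare a motion for each pattern, and then show that the protocol allows one of them.

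*Step 1: velocities.* Fix a pattern. We will number its points $q_1,\dots,q_n$, with associated forms $f_1,\dots,f_n$, and construct a set $I$ of agents and vectors

$$v_i=\alpha_ib_i+\phi_ie .$$

The coefficients will satisfy $\alpha_i\ge0$, $\max_i\alpha_i=1$, $\alpha_i=0$ for $i\notin I$, and $|\phi_i|\le2n\delta$. The vectors will satisfy

$$f_i(v_j-v_i)\ge0\qquad\forall i\in I,\ j\ne i. \qquad (9)$$

Suppose first that $f(b_k)\le0$ for some $k$. Take any numbering, $I=\{k\}$, $v_k=b_k-\delta e$, and $v_j=0$ for $j\ne k$. Then (9) holds because $f_k(b_k)\le\delta$.

Otherwise, let $I$ contain all agents and set $\alpha_i=\min_kf(b_k)/f(b_i)$, so that all the numbers $f(\alpha_ib_i)$ are equal. Choose the numbering that minimizes $\sum_if_i(\alpha_ib_i)$, and put

$$c_{ij}=f_i(\alpha_jb_j-\alpha_ib_i)=(f_i-f)(\alpha_jb_j-\alpha_ib_i).$$

Then $|c_{ij}|\le2\delta$. We view these numbers as weights on the complete directed graph. No cycle has negative weight, since otherwise handing each $q_i$ to the next agent on the cycle would give a better numbering.

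We now use the classical construction of a potential from cyclic monotonicity [13]. Let $\phi_i$ be the least weight of a walk starting at $i$, the empty walk included. This minimum is attained on a simple path, so $|\phi_i|\le2n\delta$. Also $\phi_i\le c_{ij}+\phi_j$. Since $f_i(v_j-v_i)=c_{ij}+\phi_j-\phi_i$, we obtain (9).

*Step 2: a segment of configurations.* Set

$$x_i=-s\delta q_i,\qquad x_i'=x_i+sv_i .$$

By (9) and Claim 3(i), the form $f_i$ is positive on both $(x_j-x_i)/s$ and $(x_j'-x_i')/s$ when $i\in I$ and $j\ne i$. These vectors do not depend on $s$, and there are finitely many patterns. Claim 3(ii) and convexity thus give $s\in(0,1/8]$ and $\sigma\in(0,1)$, common to all patterns, such that every configuration $\xi$ on the segment $[x,x']$ satisfies

$$\|q_i-(\xi_j-\xi_i)\|\le1-\sigma\qquad\forall i\in I,\ j\ne i. \qquad (10)$$

Since $(2n+1)\delta\le1/2$, we have $\|\xi_i\|\le2s$ on this segment, and $\|x_k'\|\ge s/2$ when $\alpha_k=1$.

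*Step 3: choice of the pattern.* Consider a finite run that ends at time $T$ with gathered agents, and take their position as the origin. Put $\epsilon=\lambda\sigma/2$. For an agent $i$ and a point $q\in Q$, continue all measurements of $i$ by $0$ on $[T,T+1)$, and by $(1+\epsilon)q$ afterwards.

Lemma 4 applies to these signals at time $T+1$. Indeed, the zero measurements are compatible with a run in which a disturbance moves agent $i$ to $-(1+\epsilon)q/2$ while the others stay still. Let $a_i(q)$ be the resulting direction.

Round the tuple $(a_1(q),\dots,a_n(q))$ to an element of $B^n$. By the pigeonhole principle, $n$ points of $Q$ give the same element. We thus obtain a pattern in which $\|a_i(q)-b_i\|\le\delta$ for every agent $i$ and each of its $n$ points $q$. In particular $\|a_i(q_i)-b_i\|\le\delta$ for the numbering of Step 1.

*Step 4: the motion.* During $[T,T+1)$, give zero measurements, block all agents, and use the disturbances to move them straight to $x$. This costs $n\delta s$. From time $T+1$, freeze all measurements of each $i\in I$ at $(1+\epsilon)q_i$, and keep the other measurements at zero.

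For a large integer $M$, repeat the following operation $M$ times. Push each $i\in I$ in turn by $s\alpha_i/M$. Then use the disturbances to correct the displacement of every agent $i$ to $sv_i/M$. The final configuration is $x'$.

The corrections cost at most $ns(\delta+2n\delta)$ in total, and the pushes can be made to cost at most $n\delta s$. The total cost is thus at most $(3n+2n^2)\delta s\le4n^2\delta s$.

It remains to check (8). If $M$ is large, the differences $y_j-y_i$ stay within $\sigma/2$ of those of a configuration on $[x,x']$. They then have norm at most $4s+\sigma/2\le1$, so the zero measurements satisfy (8). For $i\in I$ and $\theta\in\{\lambda,1\}$, (10) gives

$$\|(1+\epsilon)q_i-\theta(y_j-y_i)\|\le\theta(1-\sigma/2)+(1-\theta)+\epsilon\le1 .$$

The piece is therefore $\lambda$-scalable. □

### 5.4 From infinite length to divergence

We extend $\mathcal R$ using Claim 2 to a cheap run that ends with gathered agents. Choose numbers $\delta_r\in(0,\frac1{6n})$, $r\ge1$, such that $10n^2\sum_r\delta_r$ is smaller than the unused part of $\beta$. Let $s_r$ be the value given by Claim 4 for $\delta_r$.

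We continue in stages, stage $r$ consisting of $\lceil1/s_r\rceil$ cycles. In each cycle we displace an agent using Claim 4 with $\delta_r$. We then gather the others at that agent using Claim 2, at cost at most $n^2\delta_rs_r$. Stage $r$ costs at most $10n^2\delta_r$, so the run stays cheap and Claim 2 remains applicable.

Number all cycles consecutively, and use $\lambda=2^{-l}$ in both parts of cycle $l$. This cycle translates the gathered agents by a vector $D_l$ with $\|D_l\|\le1$. Each stage contributes at least $1/2$ to $\sum_l\|D_l\|$, so this sum is infinite. Hence some linear form $\varphi$, equal to a coordinate or to its opposite, satisfies

$$\sum_l\max(\varphi(D_l),0)=\infty .$$

Set $\theta_l=1$ if $\varphi(D_l)>0$, and $\theta_l=2^{-l}$ otherwise. We define a new trajectory $\tilde y$ by (1), starting from $0$. We keep the same inputs $u$, but replace $(h,w)$ by $(\theta_lh,\theta_lw)$ during cycle $l$.

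By induction on $l$, the agents are still gathered at the start of each cycle, and $\tilde y_j-\tilde y_i=\theta_l(y_j-y_i)$ during cycle $l$. By (8), the original measurement signals satisfy (2) for $\tilde y$. The protocol maps these signals to the same inputs $u$, so $\tilde y$ is a run. Its cost is at most $\beta$.

In this run, the first $L$ cycles translate the agents by $\sum_{l\le L}\theta_lD_l$. Under $\varphi$, the positive terms of this series have an infinite sum and the negative terms are summable. Hence $\tilde y$ is unbounded. This contradicts the assumption made in Section 5.1, and proves Theorem 1. □

## 6 Conclusions and Open Research Directions

We have determined which accuracies are compatible with convergence for deterministic, communication-free protocols under unknown slowdowns and integrable disturbances. In this setting, the constant obtained in [1] for quadratic energies on the line cannot be lowered, whatever memory the agents have. It carries over to higher dimensions exactly for polyhedral error bounds, where the energy can be decreased separately along finitely many directions. Several questions remain.

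*Better informed agents:* Our proof uses the fact that an agent does not know how much of its command is executed. We do not know whether Corollary 3 remains true when agent $i$ observes $h_i$, or for randomized protocols whose random choices are hidden from the environment.

*Runs without disturbances:* Example 1 has $w=0$, whereas Theorem 1 relies on disturbances. It would be interesting to characterize the norms for which a memoryless protocol is convergent with accuracy 2 when only runs with $w=0$ are considered.

*Optimal gain:* Proposition 6 gives the order of the best gain for two identical agents with Euclidean errors. Its order for agents using different maps is open, as is its dependence on the graph and on the geometry of $P$.
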